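\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{The exact asymptotics of two unreliable systems\\ from their balance equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Lorek's exact asymptotics for the stationary distribution of two systems: an $M/M/1$ queue with breakdowns, and a network with feedback formed by a reliable and an unreliable exponential server of equal speed. The only assumption is the stability condition, and the limit is taken as the queue at the unreliable server grows. Two balance equations give the asymptotics of the total number of customers. A geometrically convergent series then gives those of the individual states. No renewal theorem, change of measure or analytic continuation is needed to obtain the limits.
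\end{abstract}

\section{Introduction}

This paper concerns the stationary probability of a long queue at a server that breaks down from time to time and keeps accepting customers while it is repaired. We study the two systems of Lorek \cite{Lor}. Model 1 is a single exponential server of this kind with Poisson input. In Model 2 customers first pass through a reliable server of the same speed. After the unreliable server they leave with probability $p$, and otherwise start again. The main result of \cite{Lor} says that, under the stability condition, the probability of $k$ customers at the unreliable server, with the other coordinates fixed, is asymptotic to a positive multiple of $\gamma_p^k$ for an explicit $\gamma_p$.

The proof in \cite{Lor} applies a theorem of Adan, Foley and McDonald \cite{AFM} on Markov additive processes. It constructs a free process and its $h$-transform, and checks a summability condition on the boundary by comparison with a product form network of Sauer and Daduna \cite{SD}. Other general approaches to problems of this type use Markov renewal theory (Miyazawa and Zhao \cite{MZ}) or analytic continuation of matrix generating functions (Ozawa and Kobayashi \cite{OK}). Each rests on a substantial limit theorem, whose hypotheses must then be verified for the model.

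Without feedback, classical arguments suffice. Model 1 is solved by generating functions, as in White and Christie \cite{WC} (see also Avi-Itzhak and Naor \cite{AN}). Model 2 with $p=1$ has a product form, which is an instance of Burke's theorem \cite{Bur}. We include both computations, which take a few lines each, and claim no novelty for them. The difficulty lies in Model 2 with $p<1$, for which we know of no earlier elementary proof.

Our proof uses the total number of customers $N$ in place of the queue at the unreliable server. The law of $N$ satisfies the equations of Model 1 with a small extra term, so its asymptotics follow from partial fractions. Let $Y$ be the queue at the reliable server. The probabilities of the events $\{N=n,\ Y\ge y\}$, split according to the status of the server, solve a linear system whose boundary values at $y=0$ are given by the law of $N$. This system is a strict contraction, and therefore convergence at $y=0$ passes to every $y$. Only basic facts about countable Markov chains are used without proof. Stability is proved along the way; for $p<1$ it is inferred in \cite{Lor} from the asymptotic formula itself.

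Several ingredients have earlier sources. The Lyapunov function in Section \ref{sec:stab} is the one constructed for Jackson networks by Ignatiouk-Robert and Tibi \cite{IT}, with an extra weight for the status of the server. The formula for the law of $N$ is a decomposition of the type studied by Fuhrmann and Cooper \cite{FC}. Passing to tail probabilities to turn a reflecting boundary into an absorbing one is the idea of Siegmund duality \cite{Sie}.

Section 2 contains the models and the statements, and Section 3 the proofs.

\section{The systems and the results}

\subsection{Description of the systems}

Let $\lambda,\mu,\alpha,\beta>0$ and $p\in(0,1]$, and write $q=1-p$ and $\nu=\mu p$. A state of Model 2 is $(x,y,\sigma)$. Here $x\ge0$ is the number of customers at the unreliable server 1, $y\ge0$ is the number at the reliable server 2, and $\sigma\in\{U,D\}$ says whether server 1 is up or down. The status changes from $U$ to $D$ at rate $\alpha$ and from $D$ to $U$ at rate $\beta$. The other transitions keep the status and move $(x,y)$ to
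\[
\begin{array}{lll}
(x,y+1) & \text{at rate }\lambda, & \\
(x+1,y-1) & \text{at rate }\mu, & \text{if } y\ge1,\\
(x-1,y) & \text{at rate }\nu, & \text{if } x\ge1,\ \sigma=U,\\
(x-1,y+1) & \text{at rate }\mu q, & \text{if } x\ge1,\ \sigma=U.
\end{array}
\]
Model 1 has states $(x,\sigma)$ and the same status process. In it $x$ increases by one at rate $\lambda$, and decreases by one at rate $\mu$ if $x\ge1$ and $\sigma=U$. In formulas common to both models, Model 1 is read with $p=1$ and $y=0$.

The stability condition is
\begin{equation}\label{eq:stab}
\lambda<\frac{\beta}{\alpha+\beta}\,\mu p .
\end{equation}
Under it each model has a unique stationary distribution $\pi$ (Lemma \ref{lem:stab}). We let $(X,Y,S)$ have law $\pi$ and put $N=X+Y$. Superscripts $(1)$ and $(2)$ indicate the model where necessary, and $f_k\sim g_k$ means that $f_k/g_k\to1$ as $k\to\infty$.

The constants are built from
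\[
\ell_U(z)=\lambda+\beta-\lambda z,\qquad \ell_D(z)=\alpha,\qquad
Q(z)=(\nu-\lambda z)\,\ell_U(z)-\alpha\lambda z .
\]
With $s_p=(\nu-\lambda-\beta-\alpha)^2+4\alpha\nu$, the roots of the quadratic $Q$ are
\[
t=\frac{\lambda+\beta+\nu+\alpha-\sqrt{s_p}}{2\lambda},\qquad
t_+=\frac{\lambda+\beta+\nu+\alpha+\sqrt{s_p}}{2\lambda}.
\]
Condition (\ref{eq:stab}) says that $Q(1)>0$. Since $Q$ is negative at $\nu/\lambda>1$ and at $(\lambda+\beta)/\lambda>1$,
\begin{equation}\label{eq:t}
t>1,\qquad \lambda t<\nu,\qquad \ell_U(t)>0>\ell_U(t_+).
\end{equation}
Put $\gamma_p=1/t$ and $\ell=\ell_U(t)=(\lambda+\beta-\nu-\alpha+\sqrt{s_p})/2$. Finally let
\[
b_n=P(N=n,\,X=0,\,S=U),\qquad b(z)=\sum_{n\ge0}b_nz^n,\qquad
A=\frac{\nu\,b(t)}{\lambda t\sqrt{s_p}} .
\]

For $p=1$, the constants in \cite{Lor} are expressed through three quantities $G$, $\tilde d$ and $\eta$, which we recall for comparison. Fix $\Lambda$ at least as large as the total jump rate of every state, and set
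\[
G=\ell+\frac{\alpha\beta}{\ell},\qquad
\tilde d=\frac1\Lambda\Big(\lambda t-\frac{\nu\ell}{tG}\Big).
\]
The two drifts given by (11) and (12) of \cite{Lor} both reduce to $\tilde d$. The \emph{free process} is obtained by dropping the restriction $x\ge1$ on services, so that $x\in\mathbb Z$. It has the harmonic function
\[
h(x,y,U)=t^{x+y},\qquad h(x,y,D)=t^{x+y}\beta/\ell .
\]
The \emph{twisted chain} is obtained by uniformizing the free process at rate $\Lambda$ and multiplying the probability of each step $i\to i'$ by $h(i')/h(i)$. Let $\mathcal H(i)$ be the probability that this chain, started at $i$, has $x\ge1$ at all times $1,2,\dots$ Then
\[
\eta=\sum_{i\in\triangle}\pi(i)h(i)\mathcal H(i),\qquad \triangle=\{x=0\}.
\]

\subsection{Results for Model 1}

The first statement contains Proposition 2.1 of \cite{Lor}.

\begin{prop}\label{prop:one}
Consider Model 1 under (\ref{eq:stab}) with $p=1$. Then $b_0=\frac{\beta}{\alpha+\beta}-\frac\lambda\mu$, and for all $k\ge0$ and $\sigma\in\{U,D\}$,
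\begin{equation}\label{eq:one}
\pi(k,\sigma)=\frac{\mu b_0}{\lambda\sqrt{s_1}}
\left(\frac{\ell_\sigma(t)}{t^{k+1}}-\frac{\ell_\sigma(t_+)}{t_+^{k+1}}\right).
\end{equation}
In particular,
\[
\pi(k,U)\sim A^{(1)}\ell\,\gamma_1^k,\qquad
\pi(k,D)\sim A^{(1)}\alpha\,\gamma_1^k,
\]
where $A^{(1)}=\mu b_0\gamma_1/(\lambda\sqrt{s_1})=\eta^{(1)}/(\tilde d\,G)>0$.
\end{prop}

The results of \cite{Lor} on rare breakdowns (Corollary 2.2 and Proposition 2.3 there) can be read off from (\ref{eq:one}).

\begin{corr}\label{cor:small}
Under the same assumptions, $\pi(k,U)=c_1\gamma_1^k+c_2\gamma^k$ with $\gamma=1/t_+$ and $c_1,c_2>0$. Let $\alpha\to0$ with $\lambda,\mu,\beta$ and $k$ fixed. If $\mu<\lambda+\beta$, the first term tends to $(1-\lambda/\mu)(\lambda/\mu)^k$ and the second to $0$. If $\mu>\lambda+\beta$, the two limits are exchanged.
\end{corr}

\subsection{Results for Model 2}

The central statement is the following, which contains Proposition 2.4 of \cite{Lor}.

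\begin{prop}\label{prop:two}
Consider Model 2 with $p\in(0,1]$ under (\ref{eq:stab}). For every fixed $y\ge0$ and $\sigma\in\{U,D\}$ there is a constant $C(\sigma,y)\in(0,\infty)$ such that
\[
\pi(k,y,\sigma)\sim C(\sigma,y)\,\gamma_p^k .
\]
Moreover $\sum_{y\ge0}C(\sigma,y)\,t^y=A^{(2)}\ell_\sigma(t)$.
\end{prop}

Without feedback the constants are explicit. The next statement contains Proposition 2.5 of \cite{Lor}.

\begin{prop}\label{prop:tandem}
Consider Model 2 with $p=1$ under (\ref{eq:stab}), and put $\rho=\lambda/\mu$ and $B=1-\rho t$. Then
\[
\pi^{(2)}(k,y,\sigma)=(1-\rho)\rho^y\,\pi^{(1)}(k,\sigma)\sim C^{(2)}(\sigma)\,\rho^y\gamma_1^k,
\]
where
\[
C^{(2)}(\sigma)=(1-\rho)A^{(1)}\ell_\sigma(t)=\frac{\eta^{(2)}}{\tilde d\,G}\,\ell_\sigma(t)\,B>0 .
\]
\end{prop}

\section{Proofs}

The asymptotics follow from Lemmas \ref{lem:stab} and \ref{lem:total} and the contraction argument of Section \ref{sec:two}. Section \ref{sec:eta} serves only to write the constants in the form used in \cite{Lor}. By the \emph{balance equation} of a set of states we mean the equality of the stationary flows out of it and into it.

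\subsection{Uniformization and stability}\label{sec:stab}

Let $L$ be the generator of the model, and let $(Z_j)_{j\ge0}$ be the chain with kernel $\PP=\mathrm{Id}+L/\Lambda$. This chain is irreducible and has the same stationary distributions as the model.

\begin{lem}\label{lem:stab}
Under (\ref{eq:stab}) both models are positive recurrent, and $E\,u^Y<\infty$ for some $u>t$.
\end{lem}

\begin{proof}
By (\ref{eq:t}), the inequalities $\lambda u<\nu$ and $p+qu<t$ hold at $u=t$. Fix $u>t$ for which they still hold. Put $r=p+qu$ and fix $v$ with $r<v<t$. Since $1<v<t$, we have $Q(v)>0$ and $\ell_U(v)>0$, so there is a $\theta$ with
\begin{equation}\label{eq:theta}
\frac{\lambda}{\ell_U(v)}<\theta<\frac{\nu-\lambda v}{\alpha v}.
\end{equation}
Define
\[
V_1=v^{x+y}\big(1+\theta(v-1)\ind{\sigma=D}\big),\qquad V_2=r^xu^y .
\]
Moves between the servers do not change $V_1$, and in both models
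\begin{equation}\label{eq:LV}
LV_1=(v-1)\,v^{x+y}\cdot
\begin{cases}
\lambda+\alpha\theta-(\nu/v)\ind{x\ge1}, & \sigma=U,\\
\lambda-\theta\,\ell_U(v), & \sigma=D.
\end{cases}
\end{equation}
In Model 2, services at server 1 contribute nothing to $LV_2$, because $p+qu=r$. Hence
\[
LV_2=(u-1)\big(\lambda-(\nu/u)\ind{y\ge1}\big)V_2 .
\]
By (\ref{eq:theta}) and $\lambda u<\nu$, the function $V=V_1+V_2$ satisfies
\[
LV\le-2\varepsilon V+\nu v^y\ind{x=0}+\nu r^x\ind{y=0}
\]
for some $\varepsilon>0$. As $v<u$ and $r<v$, the last two terms are $o(V)$ when $x+y\to\infty$. Thus $LV\le c-\varepsilon V$ for a constant $c$. In Model 1 the same inequality holds for $V=V_1$, by (\ref{eq:LV}).

The rest is the usual Foster--Lyapunov argument. From a fixed initial state,
\[
0\le EV(Z_J)\le V(Z_0)+\Lambda^{-1}\sum_{j<J}\big(c-\varepsilon EV(Z_j)\big).
\]
So the integral of $V$ against the average of the laws of $Z_0,\dots,Z_{J-1}$ is bounded in $J$. The sublevel sets of $V$ are finite, so these averages are tight. Any limit point is a stationary distribution, and $V$ is integrable against it by Fatou's lemma. Finally, $u^y\le V$.
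\end{proof}

\subsection{The total number of customers}

Let $m_n(\sigma)=P(N=n,\,S=\sigma)$, with $m_{-1}(\sigma)=0$.

\begin{lem}\label{lem:total}
Under (\ref{eq:stab}), in both models, $b(1)=\frac{\beta}{\alpha+\beta}-\frac{\lambda}{\nu}$ and
\begin{equation}\label{eq:total}
m_n(\sigma)=\frac{\nu}{\lambda\sqrt{s_p}}\sum_{j=0}^n b_j
\left(\frac{\ell_\sigma(t)}{t^{\,n-j+1}}-\frac{\ell_\sigma(t_+)}{t_+^{\,n-j+1}}\right).
\end{equation}
Moreover $0<A<\infty$ and $t^nm_n(\sigma)\to A\,\ell_\sigma(t)$.
\end{lem}

\begin{proof}
The total $N$ increases at rate $\lambda$, and decreases at rate $\nu$ when $X\ge1$ and $S=U$. For $n\ge0$, the balance equations of $\{N<n\}$ and of $\{N=n,\,S=D\}$ are therefore
\begin{align*}
\lambda\big(m_{n-1}(U)+m_{n-1}(D)\big)&=\nu\big(m_n(U)-b_n\big),\\
(\lambda+\beta)\,m_n(D)&=\lambda m_{n-1}(D)+\alpha m_n(U).
\end{align*}
For $M_\sigma=\sum_nm_n(\sigma)z^n$ and $|z|\le1$ they read
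\[
(\nu-\lambda z)M_U-\lambda zM_D=\nu b(z),\qquad \ell_U(z)M_D=\alpha M_U .
\]
Solving, and using $Q(z)=\lambda^2(t-z)(t_+-z)$ and $\lambda(t_+-t)=\sqrt{s_p}$, we get
\[
M_\sigma=\frac{\nu\,b(z)\,\ell_\sigma(z)}{Q(z)}
=\frac{\nu\,b(z)}{\lambda\sqrt{s_p}}
\left(\frac{\ell_\sigma(t)}{t-z}-\frac{\ell_\sigma(t_+)}{t_+-z}\right).
\]
At $z=1$ we have $M_U+M_D=1$, which gives $b(1)$. Comparing coefficients gives (\ref{eq:total}). By Lemma \ref{lem:stab}, $0<b(1)\le b(t)\le E\,t^Y<\infty$. The limit now follows from (\ref{eq:total}) by dominated convergence, since $t<t_+$.
\end{proof}

\subsection{The constant $\eta$}\label{sec:eta}

\begin{lem}\label{lem:eta}
Under (\ref{eq:stab}), in both models, $A=\eta/(\tilde d\,G)$.
\end{lem}

\begin{proof}
Formula (\ref{eq:LV}) holds for any $v>0$ and any $\theta$. For $v=t$ and $\theta=\lambda/\ell$ we have $V_1=h$, and $Q(t)=0$ gives $\lambda+\alpha\theta=\nu/t$. So $h$ is indeed harmonic for the free process, and
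\[
Lh=\nu(1-1/t)\,t^y\,\ind{x=0,\ \sigma=U}.
\]
Let $\zeta$ be the first time $j\ge1$ with $Z_j\in\triangle$, and let $i\in\triangle$. Twisting multiplies the probability of a path by the ratio of the values of $h$ at its ends. Also $h(Z_{j\wedge\zeta})$, $j\ge1$, is a martingale. These two facts give
\[
h(i)\mathcal H(i)=\lim_{j\to\infty}E_i[h(Z_j);\,\zeta>j]=\PP h(i)-E_i\,h(Z_\zeta).
\]
The restriction of $\pi$ to $\triangle$ is invariant for the chain watched on $\triangle$, and $\sum_{i\in\triangle}\pi(i)h(i)<\infty$ by Lemma \ref{lem:stab}. Hence
\[
\eta=\sum_{i\in\triangle}\pi(i)\big(\PP h(i)-h(i)\big)=\frac{\nu(t-1)\,b(t)}{\Lambda t}.
\]
Put $w=\nu-\lambda t$. Then $w\ell=\alpha\lambda t$, $\ \beta=\ell+\lambda(t-1)$ and $\ell+w+\alpha=\sqrt{s_p}$. Therefore
\[
\Lambda\tilde d\,G=\lambda t\ell+\beta w-\lambda(\alpha+\ell)
=\lambda(t-1)(\ell+w+\alpha)=\lambda(t-1)\sqrt{s_p}.
\]
Dividing gives the claim.
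\end{proof}

\subsection{Proof of Proposition \ref{prop:one} and Corollary \ref{cor:small}}

In Model 1 we have $N=X$, so $b(z)=b_0$ and (\ref{eq:total}) is (\ref{eq:one}). The remaining assertions of the proposition are in Lemmas \ref{lem:total} and \ref{lem:eta}.

In the corollary, $c_1,c_2>0$ by (\ref{eq:t}). As $\alpha\to0$, we have $b_0\to1-\lambda/\mu$ and $\sqrt{s_1}\to|\lambda+\beta-\mu|$. The roots $t$ and $t_+$ tend to the smaller and the larger of the numbers $\mu/\lambda$ and $(\lambda+\beta)/\lambda$. The function $\ell_U$ equals $\lambda+\beta-\mu$ at the first number and $0$ at the second. Substitution in (\ref{eq:one}) gives the limits. \qed

\subsection{Proof of Proposition \ref{prop:two}}\label{sec:two}

\subsubsection{The equations for the tails}

Let $T(n,y,\sigma)=P(N=n,\,Y\ge y,\,S=\sigma)$. Thus $T(n,0,\sigma)=m_n(\sigma)$, and $T(n,y,\sigma)=0$ for $y>n$. Put
\[
I=\{(n,y,\sigma):1\le y\le n\},\qquad a_D=\lambda+\mu+\beta,\qquad a_U=\lambda+2\mu+\alpha .
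\]
For $(n,y,\sigma)\in I$, the balance equation of the set $\{N=n,\,Y\ge y,\,S=\sigma\}$ is
\begin{align}
a_DT(n,y,D)={}&\lambda T(n-1,y-1,D)+\mu T(n,y+1,D)+\alpha T(n,y,U),\label{eq:D}\\
a_UT(n,y,U)={}&\lambda T(n-1,y-1,U)+\mu T(n,y+1,U)+\beta T(n,y,D)\notag\\
&+\nu T(n+1,y,U)+\mu q\,T(n,y-1,U)+\nu(b_n-b_{n+1}).\label{eq:U}
\end{align}
The terms for arrivals and changes of status are immediate. The other flows are these.
\begin{itemize}
\item Services at server 2 give the outflow $\mu[T(n,y,\sigma)-T(n,y+1,\sigma)]$.
\item For $\sigma=U$, feedback gives the inflow $\mu q[T(n,y-1,U)-T(n,y,U)]$. Here server 1 is busy, because $Y=y-1<n$.
\item For $\sigma=U$, departures give the outflow $\nu[T(n,y,U)-b_n]$ and the inflow $\nu[T(n+1,y,U)-b_{n+1}]$.
\end{itemize}

Divide (\ref{eq:D}) and (\ref{eq:U}) by $a_D$ and $a_U$, and write them as
\begin{equation}\label{eq:fix}
T=KT+g\qquad\text{on } I.
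\end{equation}
Here $KT$ collects the terms containing values of $T$ at points of $I$, so that $K$ is a nonnegative linear operator on functions on $I$. The remaining terms form $g$:
\begin{align*}
a_D\,g(n,y,D)&=\ind{y=1}\,\lambda m_{n-1}(D),\\
a_U\,g(n,y,U)&=\ind{y=1}\big(\lambda m_{n-1}(U)+\mu q\,m_n(U)\big)+\nu(b_n-b_{n+1}).
\end{align*}

\subsubsection{The contraction}

By (\ref{eq:t}), $\lambda t+\mu q<\mu$. With $u$ from Lemma \ref{lem:stab}, fix $\delta<1$ such that
\[
\mu\delta>\lambda t+\mu q\qquad\text{and}\qquad \delta\ge t/u .
\]
For $z\in\{1,t\}$ define the positive weight $W_z(n,y,\sigma)=z^{-n}\delta^y\ell_\sigma(z)$. For both values of $z$,
\[
\lambda z+\frac\nu z+\frac{\alpha\beta}{\ell_U(z)}-(\lambda+\nu+\alpha)
=-\frac{(z-1)Q(z)}{z\,\ell_U(z)}=0 .
\]
Restoring the terms outside $I$ can only increase $KW_z$. So at points with $\sigma=D$ and $\sigma=U$, respectively,
\begin{align*}
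a_D\frac{KW_z}{W_z}&\le\frac{\lambda z}\delta+\mu\delta+\ell_U(z)
=a_D-(1-\delta)\Big(\mu-\frac{\lambda z}{\delta}\Big),\\
a_U\frac{KW_z}{W_z}&\le\frac{\lambda z+\mu q}\delta+\mu\delta+\frac{\alpha\beta}{\ell_U(z)}+\frac\nu z
=a_U-(1-\delta)\Big(\mu-\frac{\lambda z+\mu q}{\delta}\Big).
\end{align*}
By the choice of $\delta$, there is a $\kappa<1$ such that
\begin{equation}\label{eq:contr}
KW_1\le\kappa W_1\qquad\text{and}\qquad KW_t\le\kappa W_t\qquad\text{on } I.
\end{equation}

Next, for some constant $c$,
\begin{equation}\label{eq:bounds}
T\le cW_1\qquad\text{and}\qquad |g|\le cW_t\qquad\text{on } I.
\end{equation}
The first bound holds because $T(n,y,\sigma)\le P(Y\ge y)=O(u^{-y})$ and $1/u\le\delta$. For the second, $m_n(\sigma)=O(t^{-n})$ by Lemma \ref{lem:total}, while $b_n\le P(Y\ge n)=O(u^{-n})$ and $u^{-n}\le t^{-n}\delta^n\le t^{-n}\delta^y$ on $I$.

By (\ref{eq:contr}) and (\ref{eq:bounds}), $0\le K^jT\le c\kappa^jW_1\to0$. Iterating (\ref{eq:fix}) therefore gives
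\begin{equation}\label{eq:series}
T=\sum_{j\ge0}K^jg,\qquad\text{where}\qquad
t^n\,|K^jg(n,y,\sigma)|\le c\,\kappa^j\delta^y\ell_\sigma(t).
\end{equation}

\subsubsection{The limit}

Call a function $f$ on $I$ \emph{regular} if $t^nf(n,y,\sigma)$ has a finite limit as $n\to\infty$ for each $y\ge1$ and each $\sigma$. The function $g$ is regular, by Lemma \ref{lem:total} and because $t^nb_n\to0$. The operator $K$ preserves regularity: for fixed $(y,\sigma)$ and $n>y$, the value $Kf(n,y,\sigma)$ is a finite combination of shifts of $f$ with coefficients independent of $n$. So every term of (\ref{eq:series}) is regular. By dominated convergence,
\[
\tau(y,\sigma)=\lim_{n\to\infty}t^nT(n,y,\sigma)
\]
exists for $y\ge1$ and is $O(\delta^y)$. For $y=0$ it exists and equals $A\ell_\sigma(t)$, by Lemma \ref{lem:total}. Since $\pi(k,y,\sigma)=T(k+y,y,\sigma)-T(k+y,y+1,\sigma)$, we obtain
\[
t^k\pi(k,y,\sigma)\to C(\sigma,y):=t^{-y}\big(\tau(y,\sigma)-\tau(y+1,\sigma)\big)\ge0 .
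\]
The sum $\sum_yC(\sigma,y)t^y$ telescopes to $A\ell_\sigma(t)>0$. So for each $\sigma$, some $C(\sigma,y)$ is positive. Keeping one inflow term in the balance equation of a single state gives
\[
\Lambda\,\pi(k,y+1,\sigma)\ge\lambda\,\pi(k,y,\sigma),\qquad
\Lambda\,\pi(k+1,y,\sigma)\ge\mu\,\pi(k,y+1,\sigma).
\]
Hence $C(\sigma,y)>0$ if and only if $C(\sigma,y+1)>0$, and all the constants are positive. \qed

\subsection{Proof of Proposition \ref{prop:tandem}}

Insert $\rho^y\pi^{(1)}(k,\sigma)$ into the balance equation of the state $(k,y,\sigma)$. Because $\lambda\rho^{y-1}=\mu\rho^y$, the inflow by arrivals cancels the outflow by services at server 2; both are absent if $y=0$. For $k\ge1$, the inflow from $(k-1,y+1,\sigma)$ is $\lambda\rho^y\pi^{(1)}(k-1,\sigma)$. What remains is thus $\rho^y$ times the balance equation of $(k,\sigma)$ in Model 1. This proves the product formula, and Proposition \ref{prop:one} gives the asymptotics with $C^{(2)}(\sigma)=(1-\rho)A^{(1)}\ell_\sigma(t)$.

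Since $\rho t<1$ by (\ref{eq:t}), the product formula also gives $b^{(2)}(t)=(1-\rho)\,b_0^{(1)}/B$. Hence $(1-\rho)A^{(1)}=A^{(2)}B$, and Lemma \ref{lem:eta} yields the second expression for $C^{(2)}(\sigma)$. \qed

\end{document}
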